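# Exact Closure of the Kinetic Limit of Jump-Markov Processes on Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dense adaptive networks whose nodes and edges jump between finitely many states, started from independent and spatially homogeneous data. The large size limit is path-dependent. We classify the edge rules for which it reduces to a McKean–Vlasov equation once each node carries finitely many auxiliary variables driven by its own trajectory. The answer depends on one number $m\in\{0,1,\dots,\infty\}$, computed from commutators of the edge rate matrices. If $m=\infty$, an explicit autonomous equation holds for all Lipschitz node rates. If $m<\infty$, then for almost all affine (or polynomial) node rates and initial laws, no continuous finite-dimensional statistic of a node's past determines the law of its future. For on/off edges, exactly three families of rules have $m=\infty$, and homophily belongs to none of them. The number $m$ is also visible in one snapshot of the network. For $m<\infty$, positive node rates and nondegenerate initial laws, the singular values of the limiting adjacency operator of some edge state decay as $k^{-(m+2)+o(1)}$.

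---

In an adaptive network the node variables and edge variables drive one another. Such networks model synaptic plasticity, epidemics with self-isolation, and opinion formation [5]. We work with the dense finite-state model of Bayraktar and Wu [4] and MacLaurin [14]. In its large size limit, the jump intensity of a node depends on the whole trajectory of that node. MacLaurin points out that a general McKean–Vlasov equation is lacking, and that this obstructs the study of bifurcations. Applied work usually relies on approximate moment closures [8].

Exact closed equations are known for special edge rules. MacLaurin [14] obtains one when an edge responds only to its presynaptic node. Ayi [2] and Avitabile and MacLaurin [1] use the same restriction for particles with continuous states. Baldassarri, Braunsteins, den Hollander and Mandjes [3] close voter models whose edges are resampled with a probability that is additive in the two opinions. They use one auxiliary variable per node, and note that their assumption fails for a nonlinear variant. For more general rules, the limits in [4, 6, 10, 14, 17] are formulated on path space or on an enlarged probability space. Such a formulation does not show that a closure is impossible, since the models of [3] are path-dependent too. Kiss, Kenah and Rempała [12] characterize exact pairwise closure for SIR epidemics on static configuration graphs. We know of no comparable criterion for adaptive networks.

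We give such a criterion. Edge rules fall into three classes.

1. For presynaptic rules, the limit solves a finite system of ODEs. This is MacLaurin's case.
2. For the other rules with $m=\infty$, the limit solves an autonomous transport equation in finitely many variables. For almost all polynomial node rates and initial laws, no finite system of ODEs reproduces its response to external input.
3. For rules with $m<\infty$, neither reduction exists, again for almost all polynomial node rates and initial laws.

The obstruction in the third class comes from feedback. To predict its own input, a node must predict its neighbours, weighted by its edges to them. These neighbours have memories of their own, and when $m<\infty$ the weights distinguish infinitely many features of those memories.

Several ideas are borrowed. Measuring memory through the conditional law of the future is the idea of causal states [7]. Rank and Lie algebra obstructions to finite-dimensional descriptions are classical in realization theory and filtering [9, 11], and the perturbations in Section 2.2 are the needle variations of optimal control. The factorization in Section 2.1 is in the spirit of Wei and Norman [16].

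### 0.1 Notation

The finite sets $\Gamma$ and $\Gamma_E$ contain the node states and edge states, and $q=|\Gamma_E|$. Laws on $\Gamma_E$ are column vectors. Elements of $\mathcal Y=\mathcal P(\Gamma_E\times\Gamma)$ are $q\times|\Gamma|$ matrices. We use the $\ell^1$ operator norm, so that stochastic matrices have norm one. We write $\operatorname{ad}_AB=[A,B]=AB-BA$.

Let $\mathcal D_t$ be the set of càdlàg paths $[0,t]\to\Gamma$. A state also denotes the corresponding constant path. A path is specified by its sequence of states and its jump times. A function on $\mathcal D_t$ is *continuous* if it is continuous in the jump times for each fixed sequence of states. Let $\nu_t$ be counting measure on these sequences, combined with Lebesgue measure on the jump times.

The *rank* of a scalar or vector valued function $H(s,u)$ is the dimension of the span of all coordinates of all the functions $H(\cdot,u)$. A scalar function has rank at least $D$ if and only if some minor $\det(H(s_i,u_j))_{i,j\le D}$ is nonzero.

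## 1 Model Outline

There are $n$ nodes with states $\sigma^j_t\in\Gamma$, and edges with states $J^{jk}_t\in\Gamma_E$ for $j\ne k$. The edge $J^{jk}$ jumps from $b$ to $a$ at rate $l_{b\mapsto a}(\sigma^j_t,\sigma^k_t)$. Node $j$ jumps from $\alpha$ to $\beta$ at rate $f_{\alpha\mapsto\beta}(\hat\mu^{n,j}_t)$, where

$$\hat\mu^{n,j}_t(a,\zeta)=\frac1{n-1}\sum_{k\ne j}\mathbf 1\{J^{jk}_t=a,\ \sigma^k_t=\zeta\}.$$

The following is assumed throughout.

**Hypothesis 1.1.** The functions $f_{\alpha\mapsto\beta}:\mathcal Y\to[0,\infty)$ are Lipschitz. Either the edges are directed and have independent clocks, or $J^{jk}=J^{kj}$ and the edge rates are symmetric. The initial states are independent, with law $\rho$ for each node and law $p$ for each edge.

Let $L(\alpha,\beta)$ be the $q\times q$ matrix with off-diagonal entries $L(\alpha,\beta)_{ab}=l_{b\mapsto a}(\alpha,\beta)$ and zero column sums. We call $L$ the *edge rule*. For paths $z,y$, define

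$$\partial_tU_{s,t}(z,y)=L(z_t,y_t)U_{s,t}(z,y),\qquad U_{s,s}=I,\qquad K_t(z,y)=U_{0,t}(z,y)p.$$

Thus $K_t(z,y)$ is the law of an edge whose endpoints follow $z$ and $y$.

The *kinetic limit* is the jump process $\sigma$ with $\sigma_0\sim\rho$ and intensities $f_{\alpha\mapsto\beta}(G_t(\sigma))$, where

$$G_t(z)(\cdot,\zeta)=\int\mathbf 1\{y_t=\zeta\}K_t(z,y)\,\mu(dy),\qquad \mu=\operatorname{Law}(\sigma).\tag{1}$$

We write $\mu_t$ for its law on $\mathcal D_t$. This is the spatially homogeneous case of the limit in [14]. Lemmas 2.1 and 2.2 recall why it is well defined and why the network converges to it.

A *closure of dimension $d$* consists of an equation $\dot\xi_t=b(t,z_t,\xi_t)$ in $\mathbb R^d$, a fixed $\xi_0$, and rates $\hat f$ such that, for all $z$, $t$ and $\beta\ne z_t$,

$$\hat f_{z_t\mapsto\beta}(t,\xi_t)=f_{z_t\mapsto\beta}(G_t(z)).$$

Here $b$ is continuous and locally Lipschitz in $\xi$, and solutions must be global. The pair $(\sigma_t,\xi_t)$ is then Markov. A McKean–Vlasov equation is the case in which the coefficients depend on time through the law of this pair.

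Our negative result concerns a weaker requirement. For $z\in\mathcal D_t$, let $\Pi_{t,T}(z)$ be the law on $[t,T]$ of the process that continues $z$ with the intensities of the kinetic limit. This is the conditional law of the future given the past.

**Definition 1.2.** The *memory dimension* $\mathfrak d(t,T)$ is the least $d$ for which there is a continuous $\xi:\mathcal D_t\to\mathbb R^d$ such that $\Pi_{t,T}(z)$ is a function of $(z_t,\xi(z))$. It is infinite if there is no such $d$.

A closure of dimension $d$ gives $\mathfrak d(t,T)\le d$ for all $t<T$.

**Definition 1.3.** For $k\ge0$, put

$$\Lambda_k(\alpha,\alpha';\beta)=\operatorname{ad}^k_{L(\alpha',\beta)}\big(L(\alpha,\beta)-L(\alpha',\beta)\big).$$

The *order* $m$ of the edge rule is the least $k$ such that $\Lambda_k(\alpha,\alpha';\beta)$ depends on $\beta$ for some $\alpha,\alpha'$. If there is no such $k$, then $m=\infty$.

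We will see that either $m\le q^2$ or $m=\infty$, so the order is found by a finite computation.

### 1.1 Main Results

Let $\Theta_k$ be the set of triples $\theta=(f,\rho,p)$ in which each $f_{\alpha\mapsto\beta}$ is a nonnegative polynomial function of degree at most $k$ on $\mathcal Y$. This is a finite-dimensional convex set, and "almost every" refers to Lebesgue measure on it. The case $k=1$ corresponds to pairwise interactions.

**Theorem 1.4.**

*(i) Suppose that $m=\infty$, and fix $o\in\Gamma$. For all $f,\rho,p$, the kinetic limit is the first component of the following autonomous McKean–Vlasov process, which is unique in law. The node starts with law $\rho$ and carries a matrix $X_t\in\mathbb R^{q\times q}$ and a vector $v_t\in\mathbb R^q$, with*

$$\dot X_t=L(\sigma_t,o)X_t-X_tL(o,o),\qquad \dot v_t=L(o,\sigma_t)v_t,\qquad X_0=I,\quad v_0=p.$$

*It jumps at the rates $f_{\alpha\mapsto\beta}(X_tM_t)$, where $M_t(\cdot,\zeta)=\mathbb E[v_t\mathbf 1\{\sigma_t=\zeta\}]$.*

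*(ii) Suppose that $m<\infty$, and let $k\ge1$. For almost every $\theta\in\Theta_k$,*

$$\mathfrak d(t,T)=\infty\qquad\text{for all }0<t<T.$$

*In particular, there is no closure of any finite dimension, autonomous or not.*

In case (i), the measures $\pi_\alpha=\mathbb P(\sigma_t=\alpha,\ (X_t,v_t)\in\cdot\,)$ are a weak solution of

$$\begin{aligned}
\partial_t\pi_\alpha&+\nabla_X\cdot\big((L(\alpha,o)X-XL(o,o))\pi_\alpha\big)+\nabla_v\cdot\big(L(o,\alpha)v\,\pi_\alpha\big)\\
&=\sum_{\beta\ne\alpha}\big(f_{\beta\mapsto\alpha}(XM)\pi_\beta-f_{\alpha\mapsto\beta}(XM)\pi_\alpha\big),\qquad M(\cdot,\zeta)=\int v\,\pi_\zeta(dX,dv).
\end{aligned}$$

Some exceptional set is needed in (ii), because constant rates $f$ make $\sigma$ Markov for every edge rule. Part (ii) concerns exact reductions by functionals of the node's trajectory. It does not address approximations, or hidden continuous variables with their own randomness.

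For graphs the criterion is explicit.

**Corollary 1.5.** *Let $\Gamma_E=\{0,1\}$. Then $m=\infty$ if and only if one of the following holds, where $u,v$ denote real functions on $\Gamma$.*

- *(a) $L(\alpha,\beta)$ depends on at most one of its arguments.*
- *(b) $l_{0\mapsto1}+l_{1\mapsto0}$ is constant, and $l_{0\mapsto1}(\alpha,\beta)=u(\alpha)+v(\beta)$.*
- *(c) $L(\alpha,\beta)=(u(\alpha)+v(\beta))L_*$ for a fixed matrix $L_*$.*

*In every other case $m\in\{0,1,2\}$.*

Family (a) contains the rule of [14], and family (b) contains the additive rule of [3]. In family (c), the nodes affect only the speed of the edge dynamics. Each of the three finite orders occurs.

- Under homophily, $L$ takes one value on concordant pairs and a different value on discordant pairs. This has $m=0$.
- If $l_{0\mapsto1}=u(\alpha)$ and $l_{1\mapsto0}=v(\beta)$ with $u,v$ nonconstant, then $m=1$.
- Under self-isolation, edges form at a constant positive rate, and each infected endpoint adds $\omega>0$ to the deletion rate. This has $m=2$.

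Next we consider closure by finitely many macroscopic variables, such as motif densities. A single trajectory can always be parametrized by time, so we require the reduction to remain valid under external forcing. An *input* is a family of continuous functions $\iota_{\alpha\mapsto\beta}(t)\ge0$ that are added to the node rates. An *ODE closure* is a system

$$\dot x_t=\mathcal F(t,x_t,\iota(t)),\qquad \operatorname{Law}(\sigma_t)=\mathcal O(t,x_t),\qquad x_t\in\mathbb R^d,$$

that is valid for all inputs and all $t\ge0$. Here $\mathcal F$ is continuous and locally Lipschitz in $x$. The data $\mathcal F,\mathcal O,x_0$ may depend on $(f,\rho,p)$, but not on $\iota$.

**Theorem 1.6.** *If $L(\alpha,\beta)$ does not depend on $\alpha$, there is an ODE closure for all $f,\rho,p$. Otherwise, for each $k\ge1$ and almost every $\theta\in\Theta_k$, there is none.*

The first assertion is essentially the autonomous equation of [14]. The second shows that its presynaptic hypothesis is generically necessary.

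The third theorem concerns the network itself, and requires no genericity of the node rates. Fix $t>0$. For $a\in\Gamma_E$, let $s_1(a)\ge s_2(a)\ge\cdots$ be the singular values of the operator on $L^2(\mu_t)$ with kernel $K_t(z,y)(a)$. When $m<\infty$, call $p$ *nondegenerate* if $\Lambda_m(\alpha,\alpha';\beta)p$ depends on $\beta$ for some $\alpha,\alpha'$. The degenerate $p$ lie in a proper linear subspace.

**Theorem 1.7.** *For each $k$ and $a$, the $k$th singular value of the matrix $\big(n^{-1}\mathbf 1\{j\ne k,\ J^{jk}_t=a\}\big)_{j,k}$ converges in probability to $s_k(a)$.*

*(i) If $m=\infty$, then $s_k(a)=0$ for $k>q$.*

*(ii) Let $m<\infty$. For every $\varepsilon>0$ and every $a$,*

$$s_k(a)\le C_\varepsilon k^{-m-2+\varepsilon}.$$

*If in addition the node rates are strictly positive, $\rho$ has full support and $p$ is nondegenerate, then there is $c>0$ such that*

$$s_k(a)\ge c\,k^{-m-2}$$

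*for some $a$ and all $k$. When $q=2$, this holds for both values of $a$.*

*(iii) If $m<\infty$ and $p$ is nondegenerate, there is no continuous $\xi:\mathcal D_t\to\mathbb R^d$, for any $d$, such that $K_t(z,y)$ is a function of $(\xi(z),y)$.*

Under these assumptions, homophily produces the spectral exponent $2$ and self-isolation produces the exponent $4$. Part (iii) shows that the finite-dimensional vertex types used in [3] do not exist for these rules.

Finally, the obstruction is present within two standard families of node rates.

**Proposition 1.8.** *Let $\Gamma_E=\{0,1\}$.*

*(i) (SIS epidemic.) Let $\Gamma=\{\mathsf S,\mathsf I\}$, $f_{\mathsf S\mapsto\mathsf I}(g)=\kappa g(1,\mathsf I)$ and $f_{\mathsf I\mapsto\mathsf S}=\lambda$. Suppose that $m<\infty$ and $L(\mathsf S,\mathsf I)\ne L(\mathsf I,\mathsf I)$. For almost every $(\kappa,\lambda,\rho,p)$, there is no ODE closure, and $\mathfrak d(t,T)=\infty$ for all $0<t<T$.*

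*(ii) (Noisy voter model.) Let $\Gamma=\{-1,1\}$, let $\rho$ be uniform, and let*

$$f_{\alpha\mapsto-\alpha}(g)=\lambda+\kappa g(1,-\alpha),\qquad l_{0\mapsto1}(\alpha,\beta)=1-l_{1\mapsto0}(\alpha,\beta)=c_0+c\alpha\beta\in[0,1].$$

*For every $\lambda,\kappa>0$, every $c\ne0$ and every $p$, we have $\mathfrak d(t,T)=\infty$ for all $0<t<T$.*

## 2 Closure of the Kinetic Limit

We begin by showing that the limit depends analytically on the parameters, including at the boundary of $\Theta_k$. This will reduce each generic statement to a computation at one convenient parameter value.

**Lemma 2.1.** *For every input, the kinetic limit exists and is unique. Fix $T$, $k$ and inputs $\iota^1,\dots,\iota^D$, and take $\iota=\sum_i\epsilon_i\iota^i$. Then $G$, in the supremum norm up to time $T$, and $\mu_T$, in total variation, extend analytically in $(\theta,\epsilon)$ to a neighbourhood of $\Theta_k\times[0,\infty)^D$.*

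*Proof.* Let $\mathcal X$ be the Banach space of bounded measurable maps $(t,z)\mapsto G_t(z)\in\mathbb C^{\Gamma_E\times\Gamma}$, for $t\le T$, such that $G_t(z)$ depends only on $z|_{[0,t)}$. Let $\|G\|_t$ be the supremum norm up to time $t$. Put $\mathsf f_{\alpha\mapsto\beta}(s,y)=f_{\alpha\mapsto\beta}(G_s(y))+\iota_{\alpha\mapsto\beta}(s)$, and

$$w_t(y)=\rho(y_0)\prod_{s\le t:\,y_{s-}\ne y_s}\mathsf f_{y_{s-}\mapsto y_s}(s,y)\ \exp\Big(-\int_0^t\sum_{\beta\ne y_s}\mathsf f_{y_s\mapsto\beta}(s,y)\,ds\Big).$$

Define $\Phi(G)$ by the right side of (1), with $w_t\,d\nu_t$ in place of $\mu$. If $G$ takes values in $\mathcal Y$, then $w_t$ is the density of the jump process with intensities $\mathsf f$, so $\Phi(G)$ also takes values in $\mathcal Y$. The kinetic limits correspond to the $\mathcal Y$-valued fixed points.

If $y$ has $N$ jumps, at times $s_1,\dots,s_N$, then

$$|w_t(y)|\le C^{N+1},\qquad |w_t(y)-\tilde w_t(y)|\le C^{N+1}\Big(\sum_i\|G-\tilde G\|_{s_i}+\int_0^t\|G-\tilde G\|_s\,ds\Big).$$

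The jump times range over a simplex of volume $t^N/N!$. Integrating and summing over $N$ gives

$$\|\Phi(G)-\Phi(\tilde G)\|_t\le C'\int_0^t\|G-\tilde G\|_s\,ds.\tag{2}$$

Existence and uniqueness follow by Picard iteration.

Extend polynomials on $\mathcal Y$ to the complex ambient space by writing them in all but one of the coordinates. The bounds above then hold uniformly for $(\theta,\epsilon,G)$ in bounded complex sets. The contribution of the paths with $N$ jumps is holomorphic, and the sum over $N$ converges locally uniformly. Hence $\Phi$ and $w_T\in L^1(\nu_T)$ are holomorphic in $(\theta,\epsilon,G)$.

By (2), $\|(D_G\Phi)^j\|\le(C'T)^j/j!$, so $I-D_G\Phi$ is invertible. The holomorphic implicit function theorem gives a branch of fixed points near each admissible parameter. These branches agree with each other and with the kinetic limit, because (2) gives uniqueness in $\mathcal X$. ∎

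We use Lemma 2.1 through the following fact. If a function is analytic near a finite-dimensional convex set and nonzero at one point of that set, then it is nonzero almost everywhere on the set.

The next lemma is the standard coupling argument of [4, 14].

**Lemma 2.2.** *Let $\tilde\sigma^j$ be independent copies of $\sigma$, and let $\tilde J^{jk}$ be edges driven by them. The two networks can be coupled so that each node, and each edge, agrees with its counterpart on $[0,T]$ with probability $1-O(n^{-1/2})$.*

*Proof.* Use the same initial states, and construct the jumps by thinning the same Poisson measures. Let $\delta_t$ be the sum of the disagreement probabilities on $[0,t]$ for one node and one edge. Given $\tilde\sigma^1$, the pairs $(\tilde J^{1k}_s,\tilde\sigma^k_s)$ with $k\ne1$ are independent with law $G_s(\tilde\sigma^1)$. By exchangeability,

$$\mathbb E\|\hat\mu^{n,1}_s-G_s(\tilde\sigma^1)\|\le C(\delta_s+n^{-1/2}).$$

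The node rates are Lipschitz, and the rates of two agreeing edges coincide while their endpoints agree. Therefore $\delta_t\le C\int_0^t(\delta_s+n^{-1/2})\,ds$, and Gronwall's inequality applies. ∎

### 2.1 Factorization of the Edge Propagator

Given a base point $(\alpha',\beta')$, write

$$L_0=L(\alpha',\beta'),\qquad A_\alpha=L(\alpha,\beta')-L_0,\qquad B_\beta=L(\alpha',\beta)-L_0.$$

For $k\ge1$, we have $m\ge k$ if and only if, for every base point and all $\alpha,\beta$,

$$L(\alpha,\beta)=L_0+A_\alpha+B_\beta,\qquad [B_\beta,\operatorname{ad}^j_{L_0}A_\alpha]=0\quad(0\le j\le k-2).\tag{3}$$

Indeed, the first identity says that $\Lambda_0$ is independent of $\beta$. If $\Lambda_j$ is independent of $\beta$, then it equals $\operatorname{ad}^j_{L_0}A_\alpha$, and

$$\Lambda_{j+1}(\alpha,\alpha';\beta)=\operatorname{ad}^{j+1}_{L_0}A_\alpha+[B_\beta,\operatorname{ad}^j_{L_0}A_\alpha].$$

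Since $B_{\beta'}=0$, the equivalence follows by induction. The Cayley–Hamilton theorem for $\operatorname{ad}_{L_0}$ now shows that $m>q^2$ implies $m=\infty$.

**Lemma 2.3.** *If $m<\infty$, then uniformly over paths, base points and $h\le1$,*

$$U_{0,h}(z,y)=U_{0,h}(z,\beta')\,e^{-hL_0}\,U_{0,h}(\alpha',y)+O(h^{m+1}).$$

*If $m=\infty$, this holds without the error term, for all $h$.*

*Proof.* If $m=0$, it suffices that every factor is $I+O(h)$. Otherwise put

$$a(s)=e^{-sL_0}A_{z_s}e^{sL_0},\qquad b(s)=e^{-sL_0}B_{y_s}e^{sL_0}.$$

By (3), for $r,s\le h$,

$$[b(r),a(s)]=e^{-rL_0}\big[B_{y_r},\,e^{(r-s)\operatorname{ad}_{L_0}}A_{z_s}\big]e^{rL_0}=O(h^{m-1}).$$

Let $Y_a,Y_b,Y_{a+b}$ start at $I$ and solve $\dot Y=aY$, $\dot Y=bY$ and $\dot Y=(a+b)Y$ respectively. Differentiating $Y_a(s)^{-1}b(r)Y_a(s)$ in $s$ gives

$$[b(r),Y_a(r)]=\int_0^rY_a(r)Y_a(s)^{-1}[b(r),a(s)]Y_a(s)\,ds=O(h^m).$$

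Since $(Y_aY_b)'=(a+b)Y_aY_b-[b,Y_a]Y_b$, it follows that $Y_{a+b}(h)=Y_a(h)Y_b(h)+O(h^{m+1})$. The three propagators in the statement are $e^{hL_0}Y_{a+b}(h)$, $e^{hL_0}Y_a(h)$ and $e^{hL_0}Y_b(h)$, so the estimate follows. If $m=\infty$, all these commutators vanish. ∎

*Proof of Theorem 1.4(i).* Along a path $z$, the auxiliary equations have the solutions

$$X_t(z)=U_{0,t}(z,o)e^{-tL(o,o)},\qquad v_t(z)=U_{0,t}(o,z)p.$$

By Lemma 2.3,

$$K_t(z,y)=X_t(z)v_t(y).\tag{4}$$

For any path law $\mu$, the field in (1) therefore equals $X_t(z)M_t$. The two self-consistency problems coincide, and Lemma 2.1 applies. ∎

*Proof of Corollary 1.5.* Represent a $2\times2$ matrix with zero column sums by $(x,\tau)=(l_{0\mapsto1},\,l_{0\mapsto1}+l_{1\mapsto0})$. Then

$$[(x,\tau),(x',\tau')]=(x\tau'-x'\tau,\,0).$$

Two such matrices thus commute exactly when they are linearly dependent. Condition (3) holds for all $k$ in each of the cases (a)–(c).

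Conversely, suppose that $m\ge3$ and (a) fails. Some $A_\alpha$ and some $B_\beta$ are nonzero. Every $A_\alpha$ commutes with every $B_\beta$, so all of them are multiples of one nonzero matrix $L_*=(x_*,\tau_*)$. If $\tau_*=0$, then (b) holds. Suppose that $\tau_*\ne0$. The matrix $[L_0,L_*]$ has second coordinate zero and, by (3), commutes with $L_*$. It therefore vanishes. Hence $L_0$ is a multiple of $L_*$, and (c) holds. ∎

### 2.2 Perturbing the History of a Node

Fix states $\alpha\ne\alpha'$ and $\beta_0\ne\beta_1$, and times $0<t_1\le t_2<t_3$. Let $\bar z$ equal $\alpha'$ on $[0,t_1)$ and $\beta_1$ afterwards. Write $\Delta(\zeta)=L(\alpha,\zeta)-L(\alpha',\zeta)$. For polynomial $f$ and $(s,u)\in(0,t_1)\times(t_2,t_3)$, define

$$\Xi(s,u)(\cdot,\zeta)=\int\mathbf 1\{y_u=\zeta\}\,U_{s,u}(\bar z,y)\Delta(y_s)U_{0,s}(\bar z,y)p\ \mu(dy),\tag{5}$$

$$H(s,u)=\nabla f_{\beta_1\mapsto\beta_0}(G_u(\bar z))\cdot\Xi(s,u).$$

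The function $H$ is the response of the jump rate at time $u$ to a short visit to $\alpha$ at time $s$.

**Lemma 2.4.** *If $H$ has rank at least $D$, then $\mathfrak d(t,T)\ge D$ for all $t\in[t_1,t_2]$ and $T\ge t_3$.*

*Proof.* Choose a nonzero minor $\det(H(s_i,u_j))_{i,j\le D}$. For $\delta\in[0,\delta_0]^D$ with $\delta_0$ small, let $z^\delta$ equal $\alpha$ on the intervals $[s_i,s_i+\delta_i)$, and equal $\bar z$ elsewhere. If $y$ does not jump at $r=s_i+\delta_i$, then

$$\partial_{\delta_i}U_{0,u}(z^\delta,y)=U_{r,u}(z^\delta,y)\Delta(y_r)U_{0,r}(z^\delta,y).$$

The measure $\mu$ has no fixed jump times. By dominated convergence, the map

$$\Psi(\delta)=\big(f_{\beta_1\mapsto\beta_0}(G_{u_j}(z^\delta))\big)_{j\le D}$$

is $C^1$ on the closed cube, with $\partial_i\Psi_j(0)=H(s_i,u_j)$. It is therefore injective when $\delta_0$ is small enough.

Under $\Pi_{t,T}(z^\delta)$, the hazard rate of a first jump to $\beta_0$ is the continuous function $u\mapsto f_{\beta_1\mapsto\beta_0}(G_u(z^\delta))$. Hence $\Pi_{t,T}(z^\delta)$ determines $\Psi(\delta)$. All these paths satisfy $z^\delta_t=\beta_1$. For any $\xi$ as in Definition 1.2, the map $\delta\mapsto\xi(z^\delta)$ is thus a continuous injection of $(0,\delta_0)^D$ into $\mathbb R^d$. Invariance of domain gives $d\ge D$. ∎

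The main step is the following lemma.

**Lemma 2.5.** *Suppose that $m<\infty$. The states $\alpha,\alpha',\beta_0,\beta_1$ can be chosen so that, for all $t_1,t_2,t_3$ and $D$, there is $\theta\in\Theta_1$ for which $H$ has rank at least $D$.*

We deduce the theorem from it now, and prove it in the next subsection.

*Proof of Theorem 1.4(ii).* Fix $D$ and rational times $0<t_1<t_2<t_3$. Lemma 2.5 gives a $D\times D$ minor of $H$ that is nonzero at a point of $\Theta_1\subseteq\Theta_k$. This minor is analytic in $\theta$ by Lemma 2.1, so it is nonzero almost everywhere on $\Theta_k$. Discard the countably many exceptional sets.

Given $0<t<T$, choose rationals with $0<t_1<t<t_2<t_3<T$. Lemma 2.4 gives $\mathfrak d(t,T)\ge D$ for every $D$. ∎

### 2.3 Nearly Frozen Networks

Suppose that $m<\infty$. We first choose states such that

$$E:=\Lambda_m(\alpha,\alpha';\beta_1)-\Lambda_m(\alpha,\alpha';\beta_0)\ne0,\tag{6}$$

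$$L(\beta_0,\gamma)\ne L(\beta_1,\gamma)\quad\text{for some }\gamma\ne\beta_1.\tag{7}$$

The map $\beta\mapsto\Lambda_m(\cdot,\cdot;\beta)$ is nonconstant. So is $\beta\mapsto L(\beta,\cdot)$, since otherwise every $\Lambda_k$ would vanish. Two nonconstant maps on a set always separate a common pair. To see this, take a pair separated by the first map. If the second map agrees on this pair, take a point where the second map has a different value. The first map separates that point from at least one member of the pair. We obtain (6) and (7), after exchanging $\beta_0$ and $\beta_1$ if $\gamma=\beta_1$.

The simplex is not covered by two proper linear subspaces. We can therefore choose $p$ and $a\in\Gamma_E$ with

$$Ep\ne0,\qquad \big[(L(\beta_0,\gamma)-L(\beta_1,\gamma))p\big]_a\ne0.\tag{8}$$

Let $\rho$ be uniform on the set $\{\beta_0,\gamma\}$. For $b\in\Gamma_E$ and $\lambda,\kappa,\eta\ge0$, take

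$$f_{\beta_0\mapsto\beta_1}=\lambda,\qquad f_{\beta_1\mapsto\beta_0}(g)=\kappa\,g(a,\gamma)+\eta\,g(b,\beta_1),\tag{9}$$

and set all other node rates to zero. We will expand in small $\lambda$.

When $\lambda=0$, the law $\mu^0$ is carried by constant paths, and

$$G^0_t(z)(\cdot,\zeta)=\rho(\zeta)U_{0,t}(z,\zeta)p.$$

In particular $G^0_t(z)(\cdot,\beta_1)=0$. Let $y^r$ be the path with a single jump, from $\beta_0$ to $\beta_1$ at time $r$. In the field $G^0$, a node that makes this jump stays at $\beta_1$ until time $u$ with probability

$$S(r,u)=e^{-\kappa F(r,u)},\qquad F(r,u)=\rho(\gamma)\int_r^u\big[e^{(v-r)L(\beta_1,\gamma)}e^{rL(\beta_0,\gamma)}p\big]_a\,dv.$$

The next lemma uses only (7) and the second condition in (8).

**Lemma 2.6.** *On any given open rectangle, $S$ has infinite rank for all but countably many $\kappa>0$.*

*Proof.* The function $F$ is entire, and $\partial_r\partial_uF(0,0)\ne0$ by (8). Hence $\partial_r\partial_uF$ has a strict constant sign on some open subrectangle. Choose $r_1<\dots<r_D$ and $u_1<\dots<u_D$ there.

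The sum $\sum_iF(r_i,u_{\pi(i)})$ has a unique minimizing permutation $\pi$. It is the order-reversing permutation if the sign is positive, and the identity otherwise, since any other permutation is strictly improved by a transposition. The corresponding term dominates $\det(e^{-\kappa F(r_i,u_j)})$ as $\kappa\to\infty$. This determinant is thus a nonzero entire function of $\kappa$, and has countably many zeros. Take the union over $D$. ∎

We next show that the edges preserve this infinite rank. This uses only (6) and $Ep\ne0$. Put $P_i=L(\alpha',\beta_i)$ and $\Delta_i=\Delta(\beta_i)$. By the definition of $m$,

$$\mathcal B(x):=e^{xP_1}\Delta_1e^{-xP_1}-e^{xP_0}\Delta_0e^{-xP_0}=\frac{x^m}{m!}E+O(x^{m+1}).\tag{10}$$

**Lemma 2.7.** *For $t>0$, consider the integral operator on $(0,t)$ with the vector valued kernel*

$$\mathcal N_t(s,r)=U_{s,t}(\alpha',y^r)\Delta(y^r_s)U_{0,s}(\alpha',y^r)p.$$

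*It maps every infinite-dimensional space of entire functions of $r$ onto an infinite-dimensional space.*

*Proof.* Writing out the propagators for $s<r$ and for $s>r$ gives

$$\mathcal N_t(s,r)=e^{(t-r)P_1}e^{(r-s)P_0}\Delta_0e^{sP_0}p+\mathbf 1\{r\le s\}\,e^{(t-r)P_1}\mathcal B(r-s)e^{rP_0}p.$$

The first term defines an operator of finite rank. It suffices to show that the second is injective on entire functions. Let $\phi(r)=r^j(1+O(r))$. By (10), as $s\downarrow0$,

$$\int_0^se^{(t-r)P_1}\mathcal B(r-s)e^{rP_0}p\,\phi(r)\,dr=\frac{(-1)^mj!}{(m+j+1)!}\,s^{m+j+1}\big(e^{tP_1}Ep+O(s)\big).$$

This is nonzero for small $s$. ∎

*Proof of Lemma 2.5.* Fix $\kappa>0$ such that $S$ has infinite rank on $(0,t_1)\times(t_2,t_3)$, and work up to time $t_3$.

Under (9), a node jumps with probability $O(\lambda)$. Hence $G=G^0+O(\lambda)$ uniformly. Paths with two or more jumps from $\beta_0$ to $\beta_1$ have total mass $O(\lambda^2)$. For paths with exactly one such jump, the density $w$ contains a factor $\lambda$, so $G$ can be replaced by $G^0$ at a cost $O(\lambda^2)$. The masses of the constant paths do not involve $G$. Thus

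$$\mu=\mu^0+\lambda\mu'+O(\lambda^2)$$

in total variation. The signed measure $\mu'$ does not depend on $\eta$ or $b$, because $G^0(\cdot,\beta_1)=0$. On paths up to time $u$ that end at $\beta_1$, it is carried by the paths $y^r$, with density $\rho(\beta_0)S(r,u)\,dr$.

Let $\Xi'_\zeta(s,u)$ be the vector in (5), with $\mu'$ in place of $\mu$. Then

$$\Xi'_{\beta_1}(s,u)=\rho(\beta_0)\int_0^uS(r,u)\,U_{s,u}(\bar z,y^r)\Delta(y^r_s)U_{0,s}(\bar z,y^r)p\,dr.$$

The integral over $r>t_1$ has rank at most $q$, because it is a matrix depending only on $u$ applied to $e^{(t_1-s)P_0}\Delta_0e^{sP_0}p$. The integral over $r<t_1$ equals

$$e^{(u-t_1)L(\beta_1,\beta_1)}\int_0^{t_1}\mathcal N_{t_1}(s,r)S(r,u)\,dr.$$

The invertible prefactor does not change the span of the coordinates. The functions $S(\cdot,u)$ are entire and span an infinite-dimensional space. By Lemma 2.7,

$$\Xi'_{\beta_1}\text{ has infinite rank.}\tag{11}$$

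Choose $b$ so that the coordinate $[\Xi'_{\beta_1}]_b$ has infinite rank.

By (9),

$$H=H^0+\lambda\big(\kappa[\Xi'_\gamma]_a+\eta[\Xi'_{\beta_1}]_b\big)+O(\lambda^2),\tag{12}$$

where

$$H^0(s,u)=\kappa\rho(\gamma)\big[U_{t_1,u}(\beta_1,\gamma)\,U_{s,t_1}(\alpha',\gamma)\Delta(\gamma)U_{0,s}(\alpha',\gamma)p\big]_a$$

has rank at most $q$. Take a nonzero minor of $[\Xi'_{\beta_1}]_b$ of size $D+q$. For large $\eta$, the same minor of the coefficient of $\lambda$ in (12) is nonzero. Fix such an $\eta$. For small $\lambda>0$, the function $H-H^0$ then has rank at least $D+q$, so $H$ has rank at least $D$. ∎

*Proof of Theorem 1.6.* Suppose that $L(\alpha,\beta)=\tilde L(\beta)$. Then $G_t(z)=G_t$ does not depend on $z$, and an edge together with its presynaptic node is a Markov chain with law $G_t$. Writing $\mathsf f=f(G_t)+\iota(t)$, its forward equation is

$$\dot G_t(\cdot,\beta)=\tilde L(\beta)G_t(\cdot,\beta)+\sum_{\zeta\ne\beta}\big(\mathsf f_{\zeta\mapsto\beta}G_t(\cdot,\zeta)-\mathsf f_{\beta\mapsto\zeta}G_t(\cdot,\beta)\big).$$

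After a Lipschitz extension of $f$, this is an ODE closure.

Otherwise, choose states satisfying (7), and choose $p,a$ satisfying the second condition in (8). For a continuous $\phi\ge0$ supported in $(0,1)$, apply the input $\iota_{\beta_0\mapsto\beta_1}=\epsilon\phi$, and put

$$\mathcal R_\theta(\phi,u)=\partial_\epsilon\,\mathbb P(\sigma_u=\beta_1)\big|_{\epsilon=0},\qquad u\in(1,2).$$

At the parameter (9) with $\lambda=\eta=0$, the expansion in the preceding proof, with $\epsilon\phi$ in place of $\lambda$, gives

$$\mathcal R_\theta(\phi,u)=\rho(\beta_0)\int_0^1\phi(r)S(r,u)\,dr.$$

By Lemma 2.6, for suitable $\kappa$ and each $D$ there is a nonzero minor $\det(S(r_i,u_j))_{i,j\le D}$. If the $\phi_i$ are approximate point masses at the $r_i$, then $\det(\mathcal R_\theta(\phi_i,u_j))\ne0$. By Lemma 2.1, these determinants are nonzero for all $D$ and almost every $\theta\in\Theta_k$.

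Fix such a $\theta$, and use the input $\sum_i\epsilon_i\phi_i$. The map $\epsilon\mapsto(\mathbb P(\sigma_{u_j}=\beta_1))_{j\le D}$ is injective on a small cube $(0,\epsilon_0)^D$. The input vanishes after time $1$. In an ODE closure, this map therefore factors through the continuous map $\epsilon\mapsto x_1\in\mathbb R^d$. Invariance of domain gives $d\ge D$ for every $D$, which is impossible. ∎

### 2.4 The Epidemic and Voter Models

*Proof of Proposition 1.8(i).* Take $\beta_0=\gamma=\mathsf I$ and $\beta_1=\mathsf S$. Conditions (6) and (7) hold by assumption. We may take $a=1$ in (8), because the vector there has two coordinates with sum zero. With $\eta=0$, the rates (9) are SIS rates. The SIS parameters form a convex subset of $\Theta_1$, so the proof of Theorem 1.6 applies within this family.

For the memory dimension, it suffices by (12) to show that $[\Xi'_{\mathsf I}]_1$ has infinite rank. The proof of Theorem 1.4(ii) then applies within the family.

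Suppose that this rank is finite. The coordinates of $\Xi'_{\mathsf I}$ sum to zero, since $\Delta$ has zero column sums and $U$ is stochastic. Hence $\Xi'_{\mathsf I}$ has finite rank. Put $\Sigma=\Xi'_{\mathsf I}+\Xi'_{\mathsf S}$. Integrating the equation for $U_{s,u}$ against $\mu'$ gives

$$\partial_u\Sigma=L(\mathsf S,\mathsf S)\Sigma+\big(L(\mathsf S,\mathsf I)-L(\mathsf S,\mathsf S)\big)\Xi'_{\mathsf I}.$$

Variation of constants from a fixed $u_0\in(t_2,t_3)$ shows that $\Sigma$ has finite rank. Then so does $\Xi'_{\mathsf S}$, contradicting (11). ∎

In the voter model, the role of feedback can be seen directly: a memory of dimension $d$ would generate one of dimension $d+1$.

*Proof of Proposition 1.8(ii).* By uniqueness, $\sigma$ and $-\sigma$ have the same law. Put $\mathcal C(u,s)=\mathbb E[\sigma_u\sigma_s]$ and $\bar p_u=e^{-u}p(1)+c_0(1-e^{-u})$. Solving the edge equation and using (1) gives

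$$G_u(z)(1,\beta)=\frac{\bar p_u}2+\frac{c\beta}2\int_0^ue^{s-u}\mathcal C(u,s)z_s\,ds.$$

In Lemma 2.4 take $\alpha=\beta_0=-1$, $\alpha'=\beta_1=1$, $t_1=t_2=t$ and $t_3=T$. Then $H(s,u)=\kappa c\,e^{s-u}\mathcal C(u,s)$. By continuity of $\mathcal C$, it suffices to prove that

$$\mathcal W=\operatorname{span}\{\mathcal C(u,\cdot)|_{[0,t]}:t\le u\le T\}$$

is infinite-dimensional. Suppose instead that it has dimension $d$.

For $u\in[t,T]$, let $Z_u=\mathbb E[\sigma_u\mid\sigma_{[0,t]}]$. Then $Z_t=\sigma_t$. The drift of $\sigma_u$ is $-2\sigma_u$ times its jump rate, so in $L^2$,

$$\dot Z_u=-(2\lambda+\kappa\bar p_u)Z_u+\kappa c\int_t^ue^{s-u}\mathcal C(u,s)Z_s\,ds+\kappa c\,e^{-u}\int_0^te^s\mathcal C(u,s)\sigma_s\,ds.\tag{13}$$

Let $\mathcal H$ be the closed linear span of $\{\sigma_s:s\le t\}$. The projection of $Z_u$ onto $\mathcal H^\perp$ solves the homogeneous version of (13) with zero initial value. Hence $Z_u\in\mathcal H$. The map $Z\mapsto(\mathbb E[Z\sigma_s])_{s\le t}$ is injective on $\mathcal H$, and sends $Z_u$ to $\mathcal C(u,\cdot)$. Therefore $\mathcal V=\operatorname{span}\{Z_u\}$ has dimension $d$.

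Being finite-dimensional, $\mathcal V$ contains $\dot Z_u$ and the first integral in (13). It therefore contains $\int_0^te^s\phi(s)\sigma_s\,ds$ for every $\phi\in\mathcal W$, as well as $\sigma_t$. Suppose that

$$x\sigma_t+\int_0^te^s\phi(s)\sigma_s\,ds=0\quad\text{almost surely}.$$

Paths with one jump have positive density, since $\lambda>0$. Differentiating in the jump time gives $\phi=0$, and then $x=0$. Thus $\dim\mathcal V\ge d+1$, a contradiction. ∎

### 2.5 The Spectrum of the Network

It remains to prove Theorem 1.7. Paths with a single jump already give the lower bound.

**Lemma 2.8.** *The lower bound in Theorem 1.7(ii) holds.*

*Proof.* Choose states as in (6) with $Ep\ne0$. Let $z^s$ jump once, from $\alpha$ to $\alpha'$ at time $s$. On the families $\{z^s\}$ and $\{y^r\}$, the density of $\mu_t$ lies between two positive constants. Restricting a kernel does not increase its singular values. It therefore suffices to treat a coordinate of $K_t(z^s,y^r)$ as a kernel on $L^2(0,\delta)$, for some small $\delta$.

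Put $Y_i(x)=e^{-xP_i}e^{x(P_i+\Delta_i)}$. Then

$$K_t(z^s,y^r)=e^{(t-r)P_1}\,Y_i(s-r)\,e^{r(P_0+\Delta_0)}p,$$

with $i=0$ for $s<r$ and $i=1$ for $s>r$. The expression for $i=0$, used on the whole square, has finite rank. Since $Y_i'=e^{-xP_i}\Delta_ie^{xP_i}Y_i$, equation (10) gives

$$Y_1(x)-Y_0(x)=\frac{(-1)^mx^{m+1}}{(m+1)!}E+O(x^{m+2}).$$

Choose $a$ with $[e^{tP_1}Ep]_a\ne0$. This vector has coordinate sum zero, so both choices work when $q=2$. Up to a kernel of finite rank, the $a$th coordinate of $K_t(z^s,y^r)$ is

$$\mathbf 1\{r<s\}(s-r)^{m+1}g(s,r),$$

where $g$ is entire and $g(0,0)\ne0$. Take $\delta$ so small that $g(s,s)\ne0$ on $[0,\delta]$.

Let $\mathbf V$ be the operator with this kernel, and let $\mathbf I\phi(s)=\int_0^s\phi$. Differentiating $m+2$ times shows that $\mathbf V=\mathbf I^{m+2}\mathbf B$. Here $\mathbf B$ is multiplication by $(m+1)!\,g(s,s)$, plus a Volterra operator with bounded kernel. Hence $\mathbf B$ is invertible.

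Take $k$ disjointly supported translates $\psi_1,\dots,\psi_k$ of a smooth bump rescaled to width $\delta/k$. On the span of the $\psi_i^{(m+2)}$, we have $\|\mathbf I^{m+2}\phi\|\ge ck^{-m-2}\|\phi\|$. The min–max principle gives

$$s_k(\mathbf V)\ge c\|\mathbf B^{-1}\|^{-1}k^{-m-2}.$$

A perturbation of finite rank shifts the index by a bounded amount, which changes only the constant. ∎

For the upper bound, we must control all numbers of jumps at once. We do so by applying Lemma 2.3 on every dyadic scale.

**Lemma 2.9.** *If $m<\infty$ and $1/(m+2)<\vartheta\le1$, then $s_k(a)\le C_\vartheta k^{-1/\vartheta}$ for every $a$.*

*Proof.* Let $\bar f>0$ bound the node rates. Let $\mathbb Q^\alpha_h$ be the law on $\mathcal D_h$ of the Markov chain that starts at $\alpha$ and jumps to each other state at rate $\bar f$. The formula for $w_t$ gives $\mu_t\le C\sum_\alpha\mathbb Q^\alpha_t$. It suffices to bound the singular values with respect to this larger measure.

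*Step 1: a submultiplicative size.* For a matrix valued kernel $W$ on $\mathcal D_h\times\mathcal D_h$, define

$$\langle W\rangle=\max_{\alpha,\beta}\ \inf\sum_i\Big(\|M_i\|\,\|\phi_i\|_{L^2(\mathbb Q^\alpha_h)}\|\psi_i\|_{L^2(\mathbb Q^\beta_h)}\Big)^\vartheta.$$

The infimum is over finite representations $W(z,y)=\sum_iM_i\phi_i(z)\psi_i(y)$, valid $\mathbb Q^\alpha_h\otimes\mathbb Q^\beta_h$-almost everywhere. The $M_i$ are constant matrices. Each of the scalar functions $\phi_i,\psi_i$ must be supported on paths with a single terminal state. This size is subadditive.

Let $W_2*W_1$ be the kernel that evaluates $W_1$ on a first time interval and $W_2$ on the next, and takes the product $W_2W_1$. Then

$$\langle W_2*W_1\rangle\le\langle W_2\rangle\langle W_1\rangle.\tag{14}$$

To see this, multiply each term of a representation of $W_1$ by a representation of $W_2$ started from the terminal states of that term. The $L^2$ norms multiply, by the Markov property.

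Suppose that, for each pair of initial states, every entry of $W$ has rank at most $N$. Split each entry according to the terminal states, and take singular value decompositions. This gives

$$\langle W\rangle\le C_N\max_{\alpha,\beta}\|W\|^\vartheta_{L^2(\mathbb Q^\alpha_h\otimes\mathbb Q^\beta_h)},\tag{15}$$

with $C_N$ independent of $h$.

*Step 2: one scale.* Define

$$V_h(z,y)=U_{0,h}(z,y_0)\,e^{-hL(z_0,y_0)}\,U_{0,h}(z_0,y),\qquad R_h=V_{h/2}*V_{h/2}-V_h.$$

The entries of both kernels have rank bounded independently of $h$. Also, $V_h=U_{0,h}$ whenever at least one of the two paths is constant.

Let $h\le1$. The part of $V_h$ on which both paths are constant is a single term with a stochastic matrix, so its size is at most one. The remainder has bounded rank and $L^2$ norm $O(h^{1/2})$. By (15),

$$\langle V_h\rangle\le1+C_0h^{\vartheta/2}.\tag{16}$$

Lemma 2.3 gives $R_h=O(h^{m+1})$ uniformly. Moreover $R_h$ vanishes unless both paths jump, an event of probability $O(h^2)$. Its $L^2$ norm is therefore $O(h^{m+2})$. Put $\chi=(m+2)\vartheta-1>0$. After increasing $C_0$, (15) gives

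$$\langle R_h\rangle\le C_0h^{1+\chi}.\tag{17}$$

*Step 3: all scales.* Put $W^0_h=V_h$, $W^{\ell+1}_h=W^\ell_{h/2}*W^\ell_{h/2}$ and $\mathcal E^\ell_h=W^\ell_h-V_h$. Then

$$\mathcal E^{\ell+1}_h=R_h+V_{h/2}*\mathcal E^\ell_{h/2}+\mathcal E^\ell_{h/2}*V_{h/2}+\mathcal E^\ell_{h/2}*\mathcal E^\ell_{h/2}.$$

Let $C_1=C_0/(1-2^{-\chi/2})$, and choose $h_0\in(0,1]$ such that

$$2+2C_0h_0^{\vartheta/2}+C_1h_0^{1+\chi}\le2^{1+\chi/2}.$$

We claim that $\langle\mathcal E^\ell_h\rangle\le C_1h^{1+\chi}$ for all $\ell$ and all $h\le h_0$. This is trivial for $\ell=0$. By (14), (16) and (17), the induction step is

$$\langle\mathcal E^{\ell+1}_h\rangle\le C_0h^{1+\chi}+C_1(h/2)^{1+\chi}\,2^{1+\chi/2}=C_1h^{1+\chi}.$$

Divide $[0,t]$ into a fixed number of dyadic intervals of length at most $h_0$. By (14), $\langle W^\ell_t\rangle$ is bounded for large $\ell$.

*Step 4: passage to the limit.* Since $\|V_h\|\le e^{Ch}$, we have $\|W^\ell_t\|\le e^{Ct}$. Almost surely $z$ and $y$ have no common jump time. For large $\ell$, one of them is then constant on each dyadic interval, so that $W^\ell_t(z,y)=U_{0,t}(z,y)$. Thus $W^\ell_t\to U_{0,t}$ in $L^2$, and each singular value converges.

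For $0<\vartheta\le1$, the functional $\mathbf A\mapsto\sum_ks_k(\mathbf A)^\vartheta$ is subadditive on compact operators [15]. Apply this to the rank one terms in a representation of $[W^\ell_tp]_a$. It gives $k\,s_k^\vartheta\le C$, uniformly for large $\ell$. Now let $\ell\to\infty$. ∎

*Proof of Theorem 1.7.* Part (i) follows from (4). Part (ii) follows from Lemmas 2.8 and 2.9.

For (iii), choose states as in (6) with $Ep\ne0$. By Lemma 2.7, some coordinate $[\mathcal N_t]_a$ is the kernel of an operator of infinite rank. By the integral Cauchy–Binet formula, its $D\times D$ minors cannot vanish almost everywhere. We may thus choose a nonzero minor whose $2D$ points $s_i,r_j$ are distinct. Let $z^\delta$ equal $\alpha$ on the intervals $[s_i,s_i+\delta_i)$, and $\alpha'$ elsewhere. The chosen minor is the Jacobian at zero of the locally $C^1$ map

$$\delta\mapsto\big(K_t(z^\delta,y^{r_j})(a)\big)_{j\le D}.$$

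As in Lemma 2.4, a continuous $\xi$ that determines these values has dimension at least $D$. Since $D$ is arbitrary, (iii) follows.

Finally, consider the finite network. By Lemma 2.2, replacing $J$ by $\tilde J$ changes the normalized matrix by $o(1)$ in Hilbert–Schmidt norm, in probability. Given the paths $\tilde\sigma^j$, the indicators $\mathbf 1\{\tilde J^{jk}_t=a\}$ are independent up to symmetry, with means $K_t(\tilde\sigma^j,\tilde\sigma^k)(a)$. The centred matrix $Z$ satisfies $\mathbb E\operatorname{tr}\big((ZZ^\top)^2\big)=O(n^3)$, so $n^{-1}Z$ tends to zero in spectral norm, in probability.

This leaves the matrix $\big(n^{-1}K_t(\tilde\sigma^j,\tilde\sigma^k)(a)\big)_{j,k}$, whose diagonal is negligible. Following [13], approximate the kernel in $L^2(\mu_t\otimes\mu_t)$ by a finite sum of products of bounded functions. For such a sum, the singular values converge by the law of large numbers for two finite Gram matrices. The expected squared Hilbert–Schmidt norm of the error matrix tends to the squared $L^2$ error, which is arbitrarily small. ∎

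## References

[1] D. Avitabile and J. MacLaurin. McKean-Vlasov equations for large networks of neurons with adaptive asymmetric edges. arXiv:2606.21394, 2026.

[2] N. Ayi. Mean-field limits for interacting particle systems on general adaptive dynamical networks. arXiv:2601.03742, 2026.

[3] S. Baldassarri, P. Braunsteins, F. den Hollander and M. Mandjes. Opinion dynamics on dense dynamic random graphs. arXiv:2410.14618, 2024.

[4] E. Bayraktar and R. Wu. Mean field interaction on random graphs with dynamically changing multi-color edges. *Stochastic Process. Appl.* 141, 2021. arXiv:1912.01785.

[5] R. Berner, T. Gross, C. Kuehn, J. Kurths and S. Yanchuk. Adaptive dynamical networks. arXiv:2304.05652, 2023.

[6] J. Cabrera-Nyst and D. Poyato. Mean field limit of non-exchangeable interacting diffusions on co-evolutionary networks. arXiv:2606.21556, 2026.

[7] J. P. Crutchfield and K. Young. Inferring statistical complexity. *Phys. Rev. Lett.* 63, 1989.

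[8] G. Demirel, F. Vazquez, G. A. Böhme and T. Gross. Moment-closure approximations for discrete adaptive networks. arXiv:1211.0449, 2012.

[9] M. Fliess. Réalisation locale des systèmes non linéaires, algèbres de Lie filtrées transitives et séries génératrices non commutatives. *Invent. Math.* 71, 1983.

[10] N. Fournier and D. Zhou. Mean-field theory via dissociated arrays for particle systems interacting through noisy weights. arXiv:2606.12135, 2026.

[11] M. Hazewinkel, S. I. Marcus and H. J. Sussmann. Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems Control Lett.* 3, 1983.

[12] I. Z. Kiss, E. Kenah and G. A. Rempała. Necessary and sufficient conditions for exact closures of epidemic equations on configuration model networks. arXiv:2208.07983, 2022.

[13] V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 2000.

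[14] J. MacLaurin. The kinetic limit of jump-Markov processes on adaptive stochastic networks. arXiv preprint, first version November 2024.

[15] S. Yu. Rotfel'd. Remarks on the singular numbers of a sum of completely continuous operators. *Funct. Anal. Appl.* 1, 1967.

[16] J. Wei and E. Norman. Lie algebraic solution of linear differential equations. *J. Math. Phys.* 4, 1963.

[17] D. Zhou. Non-exchangeable mean-field theory for adaptive weights: propagation of chaos and graphon sampling lemma. arXiv:2506.13587, 2025.
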